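# The largest strength of a valid inequality for the intersection of two knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how strong a valid inequality for the intersection of two binary knapsacks can be, relative to the intersection of the two knapsack polytopes. For integer weights of arbitrary signs and absolute value at most $\Delta$, we show that this relaxation has integrality gap at most $3\Delta-1$ for minimizing any nonnegative cost, whatever the capacities and the number of variables. Equivalently, no valid inequality has strength above $1-1/(3\Delta-1)$. For $\Delta\ge 4$ we construct a facet-defining incomplete set inequality of strength exactly $1-1/(3\Delta-4)$. With $n$ variables and unrestricted weights, the worst gap is $n^{n/2}$ up to a factor $2^{O(n)}$. For $m\ge2$ constraints, the integer hulls of all subsystems with $m-1$ constraints leave a worst gap of $\Theta(m^{3/2}\Delta)$. For $m\ge 3$, the subsystems with $m-2$ constraints give no finite bound.

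## 1 Introduction

Many cutting planes for binary programs are derived from one constraint at a time. The best relaxation obtainable in this way is the intersection of the knapsack polytopes of the rows. Inequalities that use several rows at once were studied in [6] and [12]. Louveaux and Weismantel [10] introduced the incomplete set inequalities for two rows, together with a number between 0 and 1, the *strength*, that measures what such an inequality adds to the two knapsack polytopes. They gave a construction that bounds the strength from below on a given instance.

We consider the opposite question. How close to 1 can the strength be, and can other valid inequalities be much stronger than the strongest incomplete set inequalities? This amounts to asking for the integrality gap of the intersection of two knapsack polytopes with arbitrary signs.

The closest results that we know obtain their guarantees from restrictions on the signs or on the structure of the weights. Bodur et al. [2] show that, for packing and covering programs, the single-row hulls approximate the aggregation closure within a factor 2. Dey, Iroume and Wang [3] extend this to sign-pattern programs, in which each column has a single sign. Both papers give two-row families, with growing coefficients, for which the single-row hulls are arbitrarily weak. Intersections of hulls of several rows are studied for packing programs in [9]. Gupte [7] shows that nothing is lost for two knapsacks that are superincreasing in the same order. Proximity theorems such as [5] allow arbitrary signs, but they bound an additive error and not a ratio.

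We fix some notation. For integer data, let
$$\alpha_1(x)=\sum_{j=1}^n a_jx_j-a_0,\qquad \alpha_2(x)=\sum_{j=1}^n b_jx_j-b_0,$$
$$X_i=\{x\in\{0,1\}^n:\alpha_i(x)\le0\},\qquad X=X_1\cap X_2,\qquad Q=\operatorname{conv}(X_1)\cap\operatorname{conv}(X_2).$$
We assume $X\ne\emptyset$. Let $\Delta_1\ge\Delta_2$ be positive integers with $|a_j|\le\Delta_1$ and $|b_j|\le\Delta_2$ for $j=1,\dots,n$. The capacities $a_0,b_0$ are not restricted. After complementing variables we may take $a_j\geq 0$, and we then write $N_-=\{j:b_j<0\}$.

Following [10], a set $I$ is *incomplete* if its incidence vector satisfies the first constraint and violates the second. Suppose that $I^C\subseteq N_-\setminus I$ meets every $S\subseteq N_-\setminus I$ for which $I\cup S$ is feasible. Then the *incomplete set inequality*
$$\sum_{j\in I}x_j-\sum_{j\in I^C}x_j\le |I|-1\tag{1}$$
is valid for $X$.

Now consider any inequality $c^Tx\le c_0$ with $c_0=\max_X c^Tx$ and $M:=\max_{[0,1]^n}c^Tx>c_0$. We define its *strength* $s$ and its *gap* $\gamma$ by
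$$s=\frac{\max_Q c^Tx-c_0}{M-c_0},\qquad \gamma=\frac1{1-s}=\frac{\min_X d}{\min_Q d},\qquad\text{where } d(x)=M-c^Tx.\tag{2}$$
For a tight inequality (1) we have $M-c_0=1$, and $s$ is the strength defined in [10]. Up to complementing variables, $d$ is a linear function with nonnegative coefficients. Hence $\gamma$ is the usual integrality gap of a minimization problem.

The paper is structured as follows. Section 2 contains some first observations on the role of the signs. In Section 3 we prove that $\gamma\le\Delta_1+2\Delta_2-1$ for every inequality. This bound is attained when $\Delta_2=1$. In Section 4 we construct facet-defining incomplete set inequalities with $\gamma=\Delta_1+2\Delta_2-4$. The construction applies when $\Delta_2\ge4$ and either $\Delta_1=\Delta_2$ or $\Delta_1\ge\Delta_2^2$. We also determine the growth of the worst gap with $n$. Section 5 treats $m$ constraints, where the order of the worst gap is governed by discrepancy theory.

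## 2 The gap and the sign patterns

The linear relaxation can have an infinite gap even when the weights are small. For instance, the system $2x_1+x_2\le2$, $-2x_1+x_2\le0$ from [10] has the solution $(\frac12,1)$ but no binary solution with $x_2=1$. This cannot happen for $Q$.

**Observation 1** *If $Q$ meets a face $F$ of the cube, then so does $X$. In particular, every inequality has strength less than 1.*

*Proof:* A point $x\in Q\cap F$ is a convex combination of points of $X_1\cap F$. Since $\alpha_2(x)\le0$, one of these points lies in $X_2$. For the second statement, take the face on which $d=0$. □

If no column has mixed signs, the size of the weights plays no role.

**Observation 2** *If $N_-=\emptyset$, then every inequality has strength at most $1/2$.*

*Proof:* Let $p\in X_1$ and $q\in X_2$ minimize $d$, so that $d(p),d(q)\le\min_Qd$. Their componentwise minimum $p\wedge q$ lies in $X$. Moreover $d(p\wedge q)=d(p)+d(q)-d(p\vee q)\le2\min_Qd$. □

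In our constructions it is convenient to use bounded integer variables. A variable with range $\{l,\dots,u\}$ stands for $l$ plus a sum of $u-l$ binary variables with identical columns. Suppose that a point is a convex combination of integer points satisfying certain constraints. Averaging over the permutations of the copies shows that the corresponding point with equal copies is a convex combination of binary points satisfying the same constraints. It therefore suffices to check membership in $Q$ in the integer variables.

**Example 1** Let $y\in\{0,\dots,\Delta_1+\Delta_2-1\}$ and $t\in\{0,1\}$, and consider
$$y-\Delta_1t\le\Delta_2-1,\qquad y+\Delta_2t\ge\Delta_2 .$$
The inequality $t\ge1$ is valid and tight. With $x_1=1-t$, it is the incomplete set inequality $x_1\le0$. The points $(\Delta_2-1,0)$ and $(\Delta_1+\Delta_2-1,1)$ satisfy the first constraint with equality. The points $(\Delta_2,0)$ and $(0,1)$ satisfy the second with equality. The two segments cross at $t=1/(\Delta_1+\Delta_2)$. Hence $\gamma\ge\Delta_1+\Delta_2$.

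Conic combinations of the two constraints do not remove the linear growth.

**Example 1 (continued)** Let $\Delta_1=\Delta_2=k\ge2$ and $\Delta=2k-1$. The same sets $X_1,X_2$ are defined by
$$\alpha_1=2y-\Delta t-\Delta\le0,\qquad\alpha_2=\Delta-2y-\Delta t\le0 .$$
Now $\alpha_1+\alpha_2\le0$ holds on the whole cube. The binary solutions of $u\alpha_1+v\alpha_2\le0$ therefore include $X_1$ if $u\ge v\geq 0$, and include $X_2$ if $v\ge u\geq 0$. So the intersection of the hulls of all aggregated knapsacks is still $Q$, and its gap is at least $\Delta+1$.

Example 1 suggests that the worst gap for $\Delta_1=\Delta_2=\Delta$ might be $2\Delta$. The next two sections show that it is $3\Delta$, up to an additive constant.

## 3 An upper bound on the strength

The proof has two steps. We first show that if all feasible points are much more expensive than a point of $Q$, then the linear relaxation contains cheap points with large slacks. We then use these slacks to absorb a rounding error.

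Since we need both steps again in Section 5, we state them for $m\ge2$ constraints. Let $\alpha(x)=Ax-a^0\in\mathbb R^m$ with integer data, and let $X=\{x\in\{0,1\}^n:\alpha(x)\le0\}$. Let $X^{(i)}$ be the set of binary points that satisfy all constraints except possibly the $i$-th, and put
$$Q=\bigcap_{i=1}^m\operatorname{conv}(X^{(i)}).\tag{3}$$
For $m=2$ this is the set $Q$ of Section 1. Fix an affine function $d$ that is nonnegative on the cube. For $r\in\mathbb R^m$ and $G\ge1$ define
$$V(r)=\min\{d(z):z\in[0,1]^n,\ \alpha(z)\le-r\},\qquad T_G=\Big\{r\in\mathbb R^m_+:\sum_ir_i\le G-1\Big\}.$$
The function $V$ is convex.

**Lemma 1** *Let $x\in Q$, and suppose that $d(y)>G\,d(x)$ for all $y\in X$. Then $V(r)\le G\,d(x)$ for all $r\in T_G$.*

*Proof:* Since $m\ge2$, we have $\alpha(x)\le0$, so $V(0)\le d(x)$. By convexity it remains to consider $r=(G-1)e_i$.

Write $x$ as a convex combination of points of $X^{(i)}$. Let $\lambda$ be the total weight of those points that lie in $X$. The others satisfy $\alpha_i\ge1$, because the data are integer. As $\alpha_i(x)\le0$, it follows that $\lambda>0$. Let $p\in\operatorname{conv}(X)$ be the weighted mean of the points in $X$. Then
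$$\lambda\alpha_i(p)+(1-\lambda)\le0,\qquad\lambda d(p)\le d(x).$$
Since $d(p)>G\,d(x)$, the second inequality gives $d(x)>0$ and $\lambda<1/G$. Hence $\theta=(G-1)/(1/\lambda-1)$ lies in $[0,1)$. The point $z=(1-\theta)x+\theta p$ satisfies $\alpha(z)\le0$ and
$$\alpha_i(z)\le\theta(1-1/\lambda)=1-G,\qquad d(z)\le(1-\theta+\theta/\lambda)\,d(x)=G\,d(x).\qquad\square$$

The second step is the standard rounding of a basic solution. What matters here is that every rounded point is optimal for its own right-hand side. Its cost is thus controlled by $V$, although single variables may be very expensive.

**Lemma 2** *Let $V(r)<\infty$. There exist $k\le m$ vectors $u^1,\dots,u^k$, each a column of $A$ or a unit vector, and $f\in[0,1]^k$, with the following property. For every $\varepsilon\in\{0,1\}^k$, the vector*
$$r^\varepsilon=r-\sum_{l=1}^k(\varepsilon_l-f_l)u^l$$
*is integral, and the minimum defining $V(r^\varepsilon)$ is attained at a binary point.*

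*Proof:* Take an optimal vertex of
$$\min\{d(z):\alpha(z)+\sigma=-r,\ 0\le z\le1,\ \sigma\ge0\}.$$
At most $m$ of its coordinates are not at a bound, so at most $m$ are fractional. Let $u^l$ be their columns and $f_l$ their fractional parts. Round the $l$-th of them down if $\varepsilon_l=0$ and up if $\varepsilon_l=1$. We obtain an integer point $(y,\sigma')$ within the bounds, with $\alpha(y)+\sigma'=-r^\varepsilon$.

No coordinate that was at a bound has moved. An optimal dual solution for $r$ is therefore dual feasible for $r^\varepsilon$ and complementary to $(y,\sigma')$. Hence $(y,\sigma')$ is optimal for $r^\varepsilon$. □

For two constraints, the vectors $r^\varepsilon$ are the corners of a parallelogram containing $r$. We can locate one of them precisely.

**Lemma 3** *Let $u,v\in[-1,1]^2$ and $f,g\in[0,1]$. One of the four points $w^{ij}=(i-f)u+(j-g)v$, $i,j\in\{0,1\}$, lies in $[-1,0]\times[-1,1]$.*

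*Proof:* Replacing $(u,f)$ by $(-u,1-f)$ only permutes the four points, and likewise for $(v,g)$. We may thus assume that $u_1\ge v_1\ge0$. There are three cases.

1. If $f+g\le1$, then $w^{00}=-fu-gv$ is as required.

2. Suppose that $f+g>1$, and that $u_2v_2\ge0$ or $f\le g$. Consider $w^{01}=-fu+(1-g)v$. Its first coordinate is at least $-1$ and at most $(1-g-f)u_1\le0$. If $u_2v_2\ge0$, its second coordinate is a sum of two numbers in $[-1,1]$ with nonpositive product. If $f\le g$, this coordinate has absolute value at most $f+1-g\le1$. In both situations it lies in $[-1,1]$.

3. Suppose that $u_2v_2<0$ and $f>g$. Then $|w^{00}_2|\le1$ because its two terms have nonpositive product, and $|w^{10}_2|\le1-f+g\le1$. Furthermore $w^{00}_1\le0$, $w^{10}_1\ge-1$ and $w^{10}_1-w^{00}_1=u_1\le1$. So either $w^{00}_1\ge-1$, or else $w^{10}_1<0$. One of these two points is as required. □

**Theorem 1** *Consider two knapsacks with integer data, $|a_j|\le\Delta_1$ and $|b_j|\le\Delta_2$, and let $G=\Delta_1+2\Delta_2-1$. For every $x\in Q$ and every affine function $d$ that is nonnegative on the cube, there exists $y\in X$ with $d(y)\le G\,d(x)$. Consequently, every inequality has strength at most $1-1/G$, and*
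$$Q\subseteq\tfrac1G\operatorname{conv}(X)+\big(1-\tfrac1G\big)[0,1]^n.\tag{4}$$

*Proof:* Suppose that no such $y$ exists. By Lemma 1, $V\le G\,d(x)$ on $T_G$. The point $r=(\Delta_1-\frac12,\Delta_2-\frac12)$ lies in $T_G$, because $\Delta_2\ge1$. Apply Lemma 2 to $r$.

Divide the $i$-th coordinates of $-u^1$ and $-u^2$ by $\Delta_i$, and use zero vectors if $k<2$. Lemma 3 then provides $\varepsilon$ with
$$r^\varepsilon-r\in[-\Delta_1,0]\times[-\Delta_2,\Delta_2].$$
Since $r^\varepsilon$ is integral, we get
$$0\le r^\varepsilon_1\le\Delta_1-1,\qquad0\le r^\varepsilon_2\le2\Delta_2-1.$$
Thus $r^\varepsilon\in T_G$. A binary point $y$ attaining $V(r^\varepsilon)$ satisfies $\alpha(y)\le-r^\varepsilon\le0$ and $d(y)\le G\,d(x)$. This is a contradiction.

Taking $d=M-c^Tx$ gives
$$\max_Qc^Tx\le\tfrac1G\max_Xc^Tx+\big(1-\tfrac1G\big)\max_{[0,1]^n}c^Tx$$
for every $c$. This is the bound on the strength, and it is equivalent to (4). □

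Theorem 1 of [10] concerns the case in which the second constraint has weights in $\{-1,0,1\}$. For this case, our Theorem 1 and Example 1 give the exact answer.

**Corollary 1** *For $\Delta_2=1$, the largest strength of any valid inequality, over all instances, is $\Delta_1/(\Delta_1+1)$. It is attained by an incomplete set inequality.*

## 4 The strongest incomplete set inequalities

We now show that the term $2\Delta_2$ in Theorem 1 is necessary. The construction uses items of weight $K-1$ and $K$. No sum of such weights lies strictly between $jK$ and $(j+1)(K-1)$. These intervals shrink as $j$ grows, and they contain no integer once $j=K-2$. The two constraints will confine the sum to one of these intervals, and a further variable will select the interval. A long interval then allows points with a large slack, while an interval that has just closed allows points that are almost feasible.

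**Theorem 2** *Let $\Delta_1\ge\Delta_2\ge4$. Suppose that $\Delta_1+2\Delta_2-5$ is a nonnegative integer combination of $\Delta_2-2$ and $\Delta_2-1$. This holds in particular if $\Delta_1=\Delta_2$ or $\Delta_1\ge\Delta_2^2$. Then there are two knapsacks with $|a_j|\le\Delta_1$ and $|b_j|\le\Delta_2$ for which $x_1+x_2\le1$ is a facet-defining incomplete set inequality of strength exactly*
$$1-\frac1{\Delta_1+2\Delta_2-4}.$$

*Proof:* Put $K=\Delta_2-1\ge3$ and $R=\Delta_1+2K-3$, and write
$$R=k_1(K-1)+k_2K,\qquad k_1,k_2\in\mathbb Z_+.$$
If $\Delta_1=\Delta_2$, we can take $(k_1,k_2)=(2,1)$. If $\Delta_1\ge\Delta_2^2$, such numbers exist because every integer that is at least $(K-2)(K-1)$ has this form.

We use $t=2-x_1-x_2$ with $x_1,x_2$ binary, and integer variables
$$0\le y_1\le\max\{K-1,k_1\},\quad0\le y_2\le\max\{K-2,k_2\},\quad0\le y_3\le K-3,\quad0\le y_4\le1.$$
With $\sigma=(K-1)y_1+Ky_2$, the two knapsacks are
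$$\alpha_1=\sigma-(K-1)y_3+(K-2)y_4-\Delta_1t-(2K-3)\le0,\tag{5}$$
$$\alpha_2=-\sigma+Ky_3-y_4-(K+1)t+(K+1)\le0.\tag{6}$$
Their weights respect the bounds $\Delta_1$ and $\Delta_2$. We note that
$$\alpha_1+\alpha_2=y_3+(K-3)y_4-(K-4)-(\Delta_1+K+1)t.\tag{7}$$

*Validity.* Let $t=0$. If $y_4=1$, then (7) equals $y_3+1>0$. If $y_4=0$, the constraints read
$$(y_3+1)K<\sigma<(y_3+2)(K-1).$$
The left inequality requires $y_1+y_2\ge y_3+2$, and the right one requires $y_1+y_2\le y_3+1$. Hence $t\ge1$, that is, $x_1+x_2\le1$, is valid for $X$.

Complementing the copies of $y_3$ makes all weights of (5) nonnegative. The incidence vector of $I=\{1,2\}$ is then the point with $t=y_1=y_2=y_4=0$ and $y_3=K-3$. It satisfies (5) and violates (6). So $I$ is an incomplete set with no feasible completion, and our inequality is (1) with $I^C=\emptyset$.

*The facet property.* We return to the uncomplemented copies. For $(x_1,x_2)=(1,0)$, the following choices of the other $n-2$ binary variables are feasible:

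- the zero vector;
- any single copy of $y_1$, $y_2$ or $y_4$;
- any single copy of $y_3$, together with a fixed copy of $y_2$.

These are $n-1$ affinely independent points. The point with $(x_1,x_2)=(0,1)$ and $y=0$ is a further affinely independent feasible point with $t=1$. Finally, the point with $t=2$ and $y=0$ is feasible. So $X$ is full-dimensional and the inequality defines a facet.

*The strength.* Consider the following points $(y_1,y_2,y_3,y_4,t)$.

| point of $X_1$ | point of $X_2$ | multiplier |
|---|---|---|
| $(1,0,0,1,0)$ | $(0,1,0,1,0)$ | $\mu_1=(K-2)k_1+(K-1)k_2$ |
| $(0,K-2,K-3,0,0)$ | $(K-1,0,K-3,0,0)$ | $\mu_2=k_1+k_2$ |
| $(k_1,k_2,0,0,1)$ | $(0,0,0,0,1)$ | $\mu_3=1$ |

The points on the left satisfy (5) with equality, and those on the right satisfy (6) with equality. The two weighted sums agree in $y_3$, $y_4$ and $t$. They also agree in $y_1$ and $y_2$, because
$$\mu_1+k_1=(K-1)\mu_2,\qquad(K-2)\mu_2+k_2=\mu_1.$$
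Since $\mu_1+\mu_2+\mu_3=R+1$, the set $Q$ contains a point with $t=1/(R+1)$.

Conversely, we claim that $\alpha_2\ge1-(R+1)t$ is valid for $X_1$. For $t=0$ this follows from the validity of $t\ge1$ for $X$. For $t\ge1$, equation (7) gives
$$\alpha_2\ge\alpha_1+\alpha_2\ge1-(K-3)-(\Delta_1+K+1)t\ge1-(R+1)t.$$
As $\alpha_2\le0$ on $Q$, we conclude that $\min_Qt=1/(R+1)$. It remains to note that $R+1=\Delta_1+2\Delta_2-4$. □

**Example 2** The twelve-variable instances tested in [10] have weights in $[-15,15]$, and the exact strengths reported there are at most $0.75$. For $\Delta_1=\Delta_2=15$, our construction is
$$13y_1+14y_2-13y_3+12y_4-15t\le25,\qquad13y_1+14y_2-14y_3+y_4+15t\ge15.$$
It has 39 binary variables, and the facet $t\ge1$ has strength $40/41$. By Theorem 1, no valid inequality for any instance with weights in this range has strength above $43/44$.

For $\Delta_1=\Delta_2=\Delta\ge4$, the worst gap thus lies between $3\Delta-4$ and $3\Delta-1$. We do not determine its exact value.

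We next drop the bound on the weights and fix the number of variables. Let $W(n)$ be the smallest positive integer such that every set $\{x\in\{0,1\}^n:w^Tx\le w_0\}$ has such a description with integer weights $|w_j|\le W(n)$. It is known that
$$\log_2W(n)=\tfrac12n\log_2n+O(n).\tag{8}$$
The upper bound is from [13]. The lower bound is due to Håstad [8] for powers of two, and to Alon and Vũ [1] for all $n$. We transfer it through the distance between two disjoint 0/1 polytopes, a quantity also studied in [4].

**Theorem 3** *For $n\ge3$, let $\Gamma_n$ be the largest gap over all pairs of knapsacks with $n$ variables. Then*
$$\frac{W(n-2)}{n-2}\le\Gamma_n\le3W(n)-1,$$
*and hence $\log_2\Gamma_n=\frac12n\log_2n+O(n)$. The lower bound already holds for facet-defining incomplete set inequalities.*

*Proof:* The gap depends only on the sets $X_1$ and $X_2$. The upper bound therefore follows from Theorem 1.

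Let $k=n-2$. Choose a nonempty proper subset $S=\{y\in\{0,1\}^k:w^Ty\le w_0\}$ that requires the weight $W(k)$, and let $S'$ be its complement. We may assume that the data are integer and that $w\ge0$. With $t=2-x_1-x_2$, consider
$$w^Ty-Lt\le w_0,\qquad w^Ty+Lt\ge w_0+1,$$
where the integer $L$ is so large that both constraints hold whenever $t\ge1$. Then $X$ consists of all binary points with $x_1+x_2\le1$. This inequality defines a facet, and $\{1,2\}$ is an incomplete set because $0\in S$.

Let $\delta>0$ be the $\ell_\infty$-distance between $\operatorname{conv}(S)$ and $\operatorname{conv}(S')$, attained at $p\in\operatorname{conv}(S)$ and $q\in\operatorname{conv}(S')$. Write $(q-p)/\delta=p'-q'$ with $p',q'\in[0,1]^k$. In the coordinates $(y,t)$, the point
$$\frac{(p,0)+\delta(p',1)}{1+\delta}=\frac{(q,0)+\delta(q',1)}{1+\delta}$$
lies in $Q$. Hence $\gamma\ge1+1/\delta$.

By separation, there exists $\pi$ with $\|\pi\|_1=1$ and $\pi^T(y'-y)\ge\delta$ for all $y\in S$ and $y'\in S'$. Round $k\pi/\delta$ to a nearest integer vector $\pi'$. Then $\pi'^T(y'-y)\ge k-k/2>0$ for all such pairs, so $S$ can be described with the weights $\pi'$. It follows that $W(k)\le k/\delta+\frac12\le k\gamma$. The asymptotic formula now follows from (8). □

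## 5 Extension to several knapsacks

We now consider $m\ge2$ constraints and define the gap by (2), with $Q$ as in (3). The proof of Observation 1 shows that this gap is finite. We first note that $m-1$ constraints have to be convexified together for this to hold.

**Proposition 1** *For every $m\ge3$, there is a feasible binary system with $m$ constraints for which the intersection of the integer hulls of all subsystems with $m-2$ constraints has an infinite gap.*

*Proof:* Let $p\ge m$ be prime, and let the columns of $B$ form a basis of the lattice
$$\Lambda=\Big\{u\in\mathbb Z^m:\sum_ju_j=0,\ \sum_jju_j\equiv0\pmod p\Big\}.$$
Put $r=e_2-e_1\notin\Lambda$. Consider the system $(1-t)r+Bz\le0$, with $t\in\{0,1\}$ and $z$ integer in a large box. It has the solution $t=1$, $z=0$. The rows sum to zero, so a solution with $t=0$ would satisfy $r+Bz=0$. This is impossible for integer $z$.

Let $\bar z$ be the unique real solution of $r+B\bar z=0$. Given $i\ne j$, choose $0<k<p$ with $k(i-j)\equiv1\pmod p$. Both $k(e_i-e_j)$ and $(k-p)(e_i-e_j)$ lie in $r+\Lambda$. The corresponding integer vectors $z$ satisfy all constraints other than $i$ and $j$, and $\bar z$ lies on the segment between them. So the point $(\bar z,0)$ belongs to all the hulls, whereas $\min_Xt=1$. □

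For the relaxation (3), we can determine the order of the worst gap in both parameters.

**Theorem 4** *Let $\Gamma(m,\Delta)$ be the supremum of the gap of (3) over all feasible binary systems with $m$ constraints, integer data and weights in $[-\Delta,\Delta]$. There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all integers $m\ge2$ and $\Delta\ge1$,*
$$\kappa_1m^{3/2}\Delta\le\Gamma(m,\Delta)\le\kappa_2m^{3/2}\Delta.$$

*Proof of the upper bound:* We use Spencer's theorem [14] in its rounding form, see also [11]. There is an absolute constant $\kappa$ such that, for every $U\in[-1,1]^{m\times k}$ with $k\le m$ and every $f\in[0,1]^k$, some $\varepsilon\in\{0,1\}^k$ satisfies $\|U(\varepsilon-f)\|_\infty\le\kappa\sqrt m$.

Put $\rho=\kappa\sqrt m\,\Delta$ and $G=2m\rho+1$. Suppose that $x\in Q$ and that $d(y)>G\,d(x)$ for all $y\in X$. By Lemma 1, $V\le G\,d(x)$ on $T_G$. Apply Lemma 2 to $r=(\rho,\dots,\rho)\in T_G$. Spencer's theorem gives $\varepsilon$ with $r^\varepsilon\in[0,2\rho]^m\subseteq T_G$. A binary point attaining $V(r^\varepsilon)$ lies in $X$ and costs at most $G\,d(x)$, a contradiction. □

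For the lower bound we work with integer variables, some of which may be unbounded. One of them, $t\ge0$, is the cost.

**Definition 1** A real point $\bar x$ with $\alpha(\bar x)=0$ is a *witness* if, for every $i$, it is a convex combination of integer points that respect the variable bounds and satisfy $\alpha_j=0$ for all $j\ne i$.

Suppose that a system has a witness with cost $\bar t>0$, and that all its integer solutions satisfy $t\ge\tau>0$. Restrict the unbounded variables to a box containing the finitely many points used in Definition 1. We obtain a binary system with $\bar x\in Q$. It is feasible by the argument of Observation 1, and its gap is at least $\tau/\bar t$.

**Lemma 4** *Write one constraint as $\alpha_i=\alpha'+\alpha''$ with integer data. Replace it by $\alpha'+s\le0$ and $\alpha''-s\le0$, where $s$ is a new integer variable. Then every solution of the new system projects to a solution of the old one, and every witness extends to a witness.*

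*Proof:* The first statement follows by adding the two constraints. Extend $\bar x$ by $\bar s=\alpha''(\bar x)=-\alpha'(\bar x)$. If the omitted constraint is $\alpha''-s\le 0$, use the old combination for $i$ and extend each of its points $p$ by $s=-\alpha'(p)$. If it is $\alpha'+s\le0$, use the same combination with $s=\alpha''(p)$. If it is an old constraint $j\neq i$, use the combination for $j$, on whose points the two formulas agree. □

By repeating this operation, we can replace a constraint with weights in $[-L\Delta,L\Delta]$ by $L$ constraints with weights in $[-\Delta,\Delta]$. Taking $\alpha''=0$, we can also increase the number of constraints at will.

Let $h\ge2$ be a power of two. Let $\tilde H$ be a Hadamard matrix of order $h$ whose first column is $\mathbf 1$, and let $H$ consist of its other $h-1$ columns. Then $\mathbf 1^TH=0$ and $HH^T=hI-\mathbf 1\mathbf 1^T$. We set $L=10^5$ and $\hat b=(2,\dots,2,2h)\in\mathbb Z^h$. We make no attempt to optimize constants.

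**Lemma 5** *There exists $w\in\mathbb Z^h$ with $\mathbf 1^Tw=-h$ and $\|w\|_\infty\le L$ such that $Hz+tw\le\hat b$ has no integer solution with $1\le t\le\sqrt h/(L+9)$.*

*Proof:* We consider the candidates $w=-\mathbf 1+(g,-g)$ with $g\in\mathbb Z^{h/2}$ and $\|g\|_\infty\le L-1$. There are $(2L-1)^{h/2}>400^h$ of them. We count those for which a solution exists.

Given a solution, let $\lambda=Hz$. The vector $\hat b-\lambda-tw$ is nonnegative, and its coordinates sum to at most $(4+t)h$. Therefore
$$\|\lambda\|_1\le4h+(4+t)h+tLh\le(L+9)th\le h^{3/2}.$$
For distinct $\lambda$, the cells $\lambda+\tilde H[-\frac12,\frac12)^h$ are disjoint, and each has volume $h^{h/2}$. The points of $\tilde H[-\frac12,\frac12)^h$ have Euclidean norm at most $h/2$, and hence $\ell_1$-norm at most $\frac12h^{3/2}$. All these cells thus lie in the $\ell_1$-ball of radius $\frac32h^{3/2}$, whose volume is $(3h^{3/2})^h/h!$. The number of possible $\lambda$ is therefore at most $3^hh^h/h!<9^h$.

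For fixed $t$ and $\lambda$, the vector $\lfloor(\hat b-\lambda)/t\rfloor-w$ is integral and nonnegative, and its coordinates sum to at most $5h$. This leaves at most $\binom{6h}{h}\le(6e)^h<17^h$ choices of $w$. There are fewer than $2^h$ values of $t$. In total, fewer than $306^h$ candidates admit a solution. □

*Proof of the lower bound in Theorem 4:* Take $w$ from Lemma 5. We use variables $z\in\mathbb Z^{h-1}$, $t\in\mathbb Z_+$ and $y_1,\dots,y_{h-1}\in\{-2\Delta,\dots,2\Delta\}$, and we abbreviate $y_h=1-\sum_{j<h}y_j$. Consider the $h$ constraints
$$\alpha=\Delta(Hz+tw)+y\le0.\tag{9}$$
Their weights lie in $[-L\Delta,L\Delta]$.

The rows of (9) sum to $1-\Delta ht$, so every integer solution has $t\ge1$. The bounds on $y$ imply $-y\le\Delta\hat b$, so every solution also satisfies $Hz+tw\le\hat b$. By Lemma 5, all integer solutions have $t>\sqrt h/(L+9)$.

We next construct a witness. Let $\bar t=1/(\Delta h)$ and $\bar y=\mathbf 1/h$, and let $\bar z$ solve $\Delta H\bar z=-(w+\mathbf 1)/h$. This solution exists because $\mathbf 1^T(w+\mathbf 1)=0$, and it is unique. We have $\alpha=0$ at $(\bar z,\bar t,\bar y)$. For a given $i$, consider the following integer points, where $k$ runs from 1 to $h-1$.

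| $z$ | $t$ | $y$ | $\alpha$ | multiplier |
|---|---|---|---|---|
| $H_{ik}e_k$ | $0$ | $e_i-\Delta H_{ik}He_k$ | $e_i$ | $1/(\Delta h)$ for each $k$ |
| $-H^T(w+he_i)$ | $h$ | $e_i$ | $(1-\Delta h^2)e_i$ | $1/(\Delta h^2)$ |
| $0$ | $0$ | $e_i$ | $e_i$ | the remainder |

The value of $\alpha$ in the second line follows from $\mathbf 1^T(w+he_i)=0$. All the points satisfy $\mathbf 1^Ty=1$ and $|y_j|\le\Delta+1\le2\Delta$. The remaining multiplier is nonnegative, since $(h-1)/h+1/h^2\le1$.

The convex combination has $t=\bar t$, $\alpha=0$ and
$$y=e_i-\tfrac1hHH^Te_i=\bar y.$$
By uniqueness, it also has $z=\bar z$. So $(\bar z,\bar t,\bar y)$ is a witness, and the gap of (9) is at least $\Delta h^{3/2}/(L+9)$.

If $m\ge2L$, let $h$ be the largest power of two with $Lh\le m$, so that $h>m/(2L)$. By Lemma 4, we can turn (9) into a system with exactly $m$ constraints and weights in $[-\Delta,\Delta]$, with the same lower bound on the gap. If $2\le m<2L$, we apply Lemma 4 to Example 1 with $\Delta_1=\Delta_2=\Delta$. The crossing point of its two segments is a witness, and the gap is at least $2\Delta$. In both cases the claim holds with $\kappa_1=(2L)^{-3/2}(L+9)^{-1}$. □
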